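# MCMC Sampling for Nonsymmetric Determinantal Point Processes under Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsymmetric determinantal point processes (NDPPs) model both repulsion and attraction between items. They can be sampled quickly when only the size of the sample is prescribed. With a quota on each of $p$ categories, known methods take time exponential in $p$. That problem contains both mixed discriminants and perfect matchings in general graphs, and the recent algorithms for these two cases do not extend to it.

We give a Markov chain Monte Carlo (MCMC) algorithm for NDPPs of any rank, norm and degree of asymmetry, under any number of quotas. It samples, and estimates the normalizing constant, in time $(s\kappa/\varepsilon)^{O(\log s)}$. Here $s$ is the input length and $\kappa$ measures the sensitivity of the normalizing constant to relative changes in the input entries. A small random relative perturbation of any input makes $\kappa$ polynomial, so the problem has quasi-polynomial smoothed complexity. When at most one item is allowed per category, we obtain a worst-case runtime polynomial in the input length and the norm of the kernel. The proofs replace alternating-cycle arguments by a norm inequality for products of multiaffine polynomials.

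**Table 1.** Sampling algorithms for constrained DPPs on $n$ items with $p$ categories. The input length is $s$, the accuracy is $\varepsilon$, and $\kappa$ is given in Definition 10.

| Algorithm | Kernel | Constraints | Time |
|---|---|---|---|
| Han et al. (2022) | low-rank NDPP | size only | sublinear in $n$ after preprocessing, times a spectral factor |
| Celis et al. (2017) | NDPP | quotas | $n^{O(p)}$ |
| Chen & Liu (2026) | symmetric | quotas | polynomial |
| OpenAI (2026a) | equal $2\times2$ skew blocks | quotas of one | polynomial |
| **Theorem 11** | NDPP | quotas | $(s\kappa/\varepsilon)^{O(\log s)}$ |
| **Theorem 12** | NDPP, entries perturbed by $1\pm\delta$ | quotas | $(s/(\delta\varepsilon))^{O(\log s)}$ |
| **Theorem 14** | NDPP | at most one per category | $\mathrm{poly}(s,\lVert L\rVert,1/\varepsilon)$ |

## 1 Introduction

A DPP with kernel $L$ gives a set $S$ the weight $\det(L_S)$. Gartrell et al. (2019) observed that $L+L^\top\succeq0$ suffices for these weights to be nonnegative, and that the skew-symmetric part of $L$ lets items attract each other. Alimohammadi et al. (2021) and Han et al. (2022) developed MCMC samplers for such kernels under the constraint $|S|=k$.

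Applications often prescribe more than the size. A basket may need one product from each department, and a summary may need a fixed share from each group. Attraction changes the nature of such problems. Take the items to be the half-edges of a graph, and require one item at each vertex. If $L$ has a $2\times2$ skew block for each edge, the samples are the perfect matchings of the graph. If $L$ is symmetric, the normalizing constant is a mixed discriminant. Both cases were settled only in 2026. A general NDPP combines the parity obstructions of the first with the signed cancellations of the second.

### 1.1 Contributions

We write a constrained NDPP as the distribution of squared coefficients of a Pfaffian, and run a local chain on its monomials. The analysis has three parts.

1. The Euclidean norm of multiaffine polynomials is multiplicative along quadratic identities (Theorem 2). Pfaffian identities therefore yield variance bounds, whatever the signs of their terms.
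2. If the matrix is organized along a tree, the chain mixes from a warm start in quasi-polynomial time (Theorem 6).
3. After rescaling, an instance can be reorganized along a tree with almost no change to its distribution (Theorem 8).

These give our main results, Theorems 11 and 12. They also apply to the product of two NDPPs (Proposition 13). We know of no earlier subexponential algorithm for either problem with general kernels, even after perturbation.

We do not obtain a polynomial bound for exact quotas. Also, $\kappa$ can be exponentially large for an unperturbed input whose determinants nearly cancel. Theorem 14 avoids both limitations for capacity constraints. The results are theoretical, and the exponents are not optimized.

### 1.2 Related Work

Celis et al. (2017) handle a constant number of quotas by interpolating the generating polynomial. For a single size constraint, Anari (2026) sharpened the mixing bounds of Alimohammadi et al. (2021). Ohsaka & Matsuoka (2021) study products of DPPs and show that three factors are NP-hard to approximate. OpenAI (2026b) and Chen & Liu (2026) approximately count common bases of two matroids. The latter work covers mixed discriminants, and hence symmetric kernels with quotas. NDPPs lack the log-concavity that symmetric kernels have.

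For matchings, Jerrum & Sinclair (1989) analyzed a local chain, and Jerrum et al. (2004) added annealing with learned weights. Štefankovič et al. (2018) showed that this approach fails on general graphs. OpenAI (2026a) solved the general case, and Liu & Meng (2026) simplified the proof. Our rescaling, bottleneck hierarchy and tree of bags in Section 3.3 are modeled on the construction of OpenAI (2026a).

The mixing proofs for matchings exchange alternating paths and cycles, which needs the windability property of McQuillan (2013). Squared Pfaffians are not windable, already because $(1+1)^2>1^2+1^2$. Our substitute uses an adaptive choice of basis, an idea borrowed from Walgate et al. (2000). The recursion on overlapping blocks follows a standard pattern for spin systems (Martinelli, 1999). Smoothed analysis is due to Spielman & Teng (2004).

## 2 Background

**Notation.** Let $P(\xi_1,\dots,\xi_m)$ be a real multiaffine polynomial. For $x\subseteq[m]$, $P[x]$ is the coefficient of $\xi^x=\prod_{i\in x}\xi_i$. We set $\|P\|^2=\sum_xP[x]^2$, which is also the mean of $P^2$ at independent random signs. For a function $f$ on subsets, $f\circ P$ has coefficients $f(x)P[x]$. Distances between distributions are in total variation.

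### 2.1 Constrained NDPPs

We use the parameterization

$$L=VV^\top+BKB^\top,\qquad V\in\mathbb Q^{n\times d_1},\quad B\in\mathbb Q^{n\times d_2},\quad K=-K^\top\in\mathbb Q^{d_2\times d_2},$$

with no restriction on $d_1,d_2$. The items are partitioned into $p$ categories. A set is *feasible* if it has exactly $k_j$ items from category $j$, for every $j$. The target distribution is $\det(L_S)/Z$ on feasible sets, and we assume $Z>0$.

### 2.2 Pfaffian Models

A *model* is a skew-symmetric matrix on an even number $N$ of vertices, of the form

$$A(\xi)=C+\sum_{i=1}^m b_i\xi_iJ_{u_iv_i},\qquad J_{uv}=e_ue_v^\top-e_ve_u^\top ,$$

with $P=\operatorname{Pf}A\ne0$. Variable $i$ sits on the edge $u_iv_i$, and an edge may carry several variables. The polynomial $P$ is multiaffine and defines the distribution

$$\pi(x)=P[x]^2/\|P\|^2 .$$

If the edges of $x$ are disjoint, $P[x]^2$ is $\prod_{i\in x}b_i^2$ times the determinant of $C$ on the uncovered vertices. Otherwise it is zero.

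For a list $U=(u_1,\dots,u_r)$ of vertices, let $[U]$ be the top coefficient of

$$e_{u_1}\wedge\dots\wedge e_{u_r}\wedge\exp\Big(\sum_{u<v}A_{uv}\,e_u\wedge e_v\Big).$$

This *minor* is alternating in $U$. Up to sign, it is the Pfaffian of $A$ with $U$ deleted, so it contains no variable at a vertex of $U$. We use three standard identities:

$$\partial_i[U]=b_i\,[u_iv_iU],\tag{1}$$

$$\sum_vA_{uv}[vU]=-[\iota_uU]\qquad(|U|\text{ odd}),\tag{2}$$

$$\sum_j(-1)^j[U\setminus u_j]\,[u_jW]+\sum_j(-1)^j[w_jU]\,[W\setminus w_j]=0\qquad(|U|,|W|\text{ odd}).\tag{3}$$

Here $[\iota_uU]=(-1)^{j-1}[U\setminus u_j]$ if $u=u_j$, and $[\iota_uU]=0$ if $u\notin U$. Equation (2) is row expansion. It gives $[U]=\sum_vA_{uv}[uvU]$ for $u\notin U$. It also shows that $G_{vw}=[wv]$ satisfies $AG=GA=P\,I$. Equation (3) is the Pfaffian exchange identity (Dress & Wenzel, 1995), applied to the matrix $([uv]/P)_{u,v}$, whose sub-Pfaffians are $[U]/P$.

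Conditioning $\pi$ on the values of some variables gives another model. One deletes those variables, and the endpoints of the ones that are present. The minors of the new model are, up to a common factor, the corresponding coefficients of the old minors.

**Proposition 1.** *From an NDPP with quotas one can build, in polynomial time, a model and a map $x\mapsto S(x)$ to feasible sets such that*

$$\sum_{x:\,S(x)=S}P[x]^2=\det(L_S)\prod_jk_j!\,.$$

*The constant edges of the model are the entries of $V$, of $B$ and of the upper triangle of $K$, each used once, together with a matching of edges of value $1$.*

The construction is in Appendix A.1.

## 3 MCMC Sampling for Pfaffian Models

> **Algorithm 1: Flip chain**
>
> **Input:** a model, a state $x$, a number of steps $t$.
> 1. Repeat $t$ times, skipping each repetition with probability $1/2$:
>    - Choose $I\subseteq[m]$ with $|I|\le8$ uniformly at random.
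>    - Replace $x$ by $x\triangle I$ with probability $\min\{1,\,P[x\triangle I]^2/P[x]^2\}$.
> 2. Return $x$.

Define

$$\mathcal E(f)=\sum_{|x\triangle y|\le8}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2 .$$

We will prove inequalities of the form

$$\operatorname{Var}_\pi(f)\le\Lambda\,\|f\|_\infty\sqrt{\mathcal E(f)}\qquad\text{for all }f.\tag{4}$$

Such an inequality implies mixing from a warm start. The transition matrix $Q$ is reversible with spectrum in $[0,1]$, and $\mathcal E(f)\le4(m+1)^8\langle f,(I-Q)f\rangle_\pi$. Suppose the initial density $h$ is at most $4$. Then $f=Q^th$ is at most $4$, and $\langle f,(I-Q)f\rangle_\pi\le\|h\|_2^2/(2t)\le8/t$. By (4), the chain is within $\varepsilon$ of $\pi$ after $\mathrm{poly}(m,\Lambda,1/\varepsilon)$ steps.

### 3.1 Local Mixing via a Norm Inequality

**Theorem 2.** *If $pq=\sum_jf_jg_j$ and all of $p,q,f_j,g_j$ are multiaffine, then*

$$\|p\|\,\|q\|\le\sum_j\|f_j\|\,\|g_j\| .$$

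*Proof.* We induct on the number $m$ of variables. The case $m=0$ is the triangle inequality. Assume $\|p\|=\|q\|=1$. For $h=h_0+\xi_mh_1$, put $h^\theta=h_0\cos\theta+h_1\sin\theta$. Then

$$\|h^\theta\|^2+\|h^{\theta+\pi/2}\|^2=\|h\|^2 .$$

Substituting $\xi_m=\tan\theta$ and multiplying by $\cos^2\theta$ gives $p^\theta q^\theta=\sum_jf_j^\theta g_j^\theta$. By continuity this holds for all $\theta$.

The difference $\|p^\theta\|^2-\|q^\theta\|^2$ changes sign when $\theta$ increases by $\pi/2$. It therefore vanishes at some $\theta$, and also at $\theta'=\theta+\pi/2$. By induction and Cauchy–Schwarz,

$$1=\|p^\theta\|\|q^\theta\|+\|p^{\theta'}\|\|q^{\theta'}\|\le\sum_j\big(\|f_j^\theta\|\|g_j^\theta\|+\|f_j^{\theta'}\|\|g_j^{\theta'}\|\big)\le\sum_j\|f_j\|\|g_j\| .\qquad\square$$

As a first use, (3) gives $P\,[U]=\sum_{j>1}\pm[u_1u_j][U\setminus\{u_1,u_j\}]$ for even $U$. So if $\|[uv]\|\le g\|P\|$ for all $u,v\in U$, then

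$$\|[U]\|\le(Ng)^{|U|/2}\|P\| .\tag{5}$$

Let $\|W\|_*$ be the infimum of $\sum_j\|f_j\|\|g_j\|$ over all representations $W=\sum_jf_jg_j$ with multiaffine factors. Differentiating Theorem 2 bounds one step of a Doob martingale.

**Lemma 3.** *Let $\varphi=f\circ P$ and $W_e=P\,\partial_e\varphi-\varphi\,\partial_eP$. Then*

$$\sqrt{\operatorname{Var}_\pi\mathbb E[f\mid x_e]}\le\|W_e\|_*/\|P\|^2 .$$

*Proof.* Write $P=p+\xi_eq$ and $\varphi=\alpha+\xi_e\beta$, so that $W_e=p\beta-q\alpha$. We may assume $p,q\ne0$. The two conditional means are $c_0=\langle p,\alpha\rangle/\|p\|^2$ and $c_1=\langle q,\beta\rangle/\|q\|^2$. Apply Theorem 2 to

$$(p-t\alpha)(q+t\beta)=pq+tW_e-t^2\alpha\beta .$$

This gives $\|p\|\|q\|\,(1+t(c_1-c_0))\le\|p\|\|q\|+|t|\,\|W_e\|_*+O(t^2)$. Hence $\|p\|\|q\|\,|c_1-c_0|\le\|W_e\|_*$, which is the claim. $\square$

Call a pair $yz$ *$\lambda$-local* if $[yz]$ is a linear combination of multiaffine polynomials $\xi^\alpha\partial^\beta P$ such that:

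- $|\alpha|\le1$ and $|\beta|\le2$ in every term;
- no term contains a variable at $y$ or $z$;
- the absolute values of the coefficients sum to at most $\lambda$.

For example, a pair carrying a variable with coefficient $\eta$ is $1/\eta$-local. For a set $I$ of variables, let $\operatorname{Var}_I(f)$ be the expected conditional variance of $f$ given the variables outside $I$.

**Lemma 4.** *Let $\lambda\ge1$. Suppose $|b_i|\le\lambda$ for all $i\in I$, and every pair of endpoints of variables in $I$ is $\lambda$-local. Then*

$$\operatorname{Var}_I(f)\le6m^2\lambda^4\|f\|_\infty\sqrt{\mathcal E(f)} .$$

The proof is in Appendix A.2. It makes no assumption on $C$.

### 3.2 Mixing along a Tree

In general $\|[yz]\|$ can be exponentially larger than $\|P\|$, so not all pairs can be local. It suffices that nearby pairs are.

**Definition 5.** Let $0<\eta\le1$. An *$\eta$-tree model* is a model together with a tree of vertex sets, called bags, such that:

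- each vertex lies in one bag or in two adjacent bags, and adjacent bags intersect;
- each nonzero entry of $A$ joins two vertices of a common bag;
- each variable is assigned to one bag containing both of its endpoints;
- all $|C_{uv}|$ and $|b_i|$ are at most $1$;
- for each bag and each pair in it, some variable on that pair is assigned to the bag and has coefficient $\eta$.

**Theorem 6.** *An $\eta$-tree model satisfies (4) with $\Lambda=(Nm/\eta)^{O(\log N)}$.*

*Proof Sketch.* Cut the tree at a bag. A trace identity expresses $W_e$, for a variable $e$ arbitrarily far from the cut, through minors inside that bag. By Lemma 3, the correlation between the two sides is then at most $1-1/\mathrm{poly}$. We bisect recursively and finish with Lemma 4. The full proof is in Appendix A.3. $\square$

### 3.3 Tree Construction

Write $g(u,v)=\|[uv]\|/\|P\|$.

**Definition 7.** A model is *$\kappa$-dominated*, with $\kappa\ge1$, if there is a forest such that every edge $uv$ outside it with $C_{uv}\ne0$ carries a variable $i$ with $|C_{uv}|\le\kappa|b_i|$. A model is *balanced* if $\max_vNg(u,v)\in[1/20,1]$ for every $u$.

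Multiplying row and column $u$ by a positive number divides $g(u,\cdot)$ by that number. It preserves both $\pi$ and domination.

The *height* of a pair $uv$ is the least integer $\ell\ge0$ with $\|A_{uv}\|\le4^\ell$. Let $h(u)$ be the largest height at $u$, and let $H\ge1$ bound all heights. The *clusters* of level $\ell$ are the connected components formed by the pairs of height at least $\ell$. They form a tree under inclusion, whose root has level $0$.

We define a model $\hat A$ as follows.

- Replace each vertex $u$ by *copies* $u_0,\dots,u_{h(u)}$ and *connectors* $\bar u_1,\dots,\bar u_{h(u)}$.
- Set $\hat A(\bar u_\ell,u_\ell)=1/2$ and $\hat A(\bar u_\ell,u_{\ell-1})=-1$.
- For each pair $uv$ of height $\ell$, set $\hat A(u_\ell,v_\ell)=4^{-\ell}A_{uv}$.

The bag of a level-$\ell$ cluster consists of those $u_\ell,\bar u_\ell,\bar u_{\ell+1}$ that exist, for $u$ in the cluster. Finally, add an *auxiliary* variable with coefficient $\eta$ on every pair of every bag. The result is an $\eta$-tree model.

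**Theorem 8.** *Let $A$ be balanced and $\kappa$-dominated. For some $\eta=\varepsilon/\mathrm{poly}(N,m,H,\kappa)$, a sample from the tree model contains no auxiliary variable with probability at least $1-\varepsilon$. Conditioned on this event, its law is $\pi$.*

The proof is in Appendix A.4.

## 4 Runtime Analysis

Define REFRESH to build the tree model and run Algorithm 1 on it. It returns the final state if that state has no auxiliary variable, and its input otherwise. Suppose the model is balanced and $\kappa$-dominated, and the input has law at most $2\pi$. By Theorems 6 and 8, the output is within $O(\varepsilon)$ of $\pi$ after $(NmH\kappa/\varepsilon)^{O(\log NH)}$ steps.

Annealing supplies both the warm start and the balance.

> **Algorithm 2: Annealed sampling**
>
> 1. Put $A^{(t)}=A+t\sum_{u<v}\zeta_{uv}J_{uv}$, with new variables $\zeta$. Choose $t_0$ very large, and set $t_{j+1}=(1-\frac1{2N})t_j$ until $t_r$ is very small.
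> 2. To sample stage $j$, draw a uniform perfect matching of $\zeta$-edges. Apply REFRESH at stages $1,\dots,j$, each time with the scaling stored for the previous stage.
> 3. For $j=1,\dots,r$, use fresh samples of stage $j$ to estimate $g$, and store an updated scaling.
> 4. Return a sample of stage $r$, discarding any $\zeta$-variables.

**Theorem 9.** *Given a $\kappa$-dominated rational model of encoding length $s$, one can sample within $\varepsilon$ of $\pi$ in time $(s\kappa/\varepsilon)^{O(\log s)}$. In the same time one can estimate $\|P\|^2$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

The proof is in Appendix A.5. We now return to NDPPs. By the *entries* of the input we mean those of $V$, of $B$ and of the upper triangle of $K$.

**Definition 10.** Let $Z(\rho)$ be the expected normalizing constant after each entry is multiplied by an independent factor $1\pm\rho$ with a fair sign. The *condition number* is the least $\kappa\ge1$ with $Z(1/\kappa)\le2Z$.

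The function $Z(\rho)$ is a polynomial in $\rho^2$ with nonnegative coefficients, so $\kappa$ is finite. It measures cancellation, and it can be small even when the norm and the asymmetry of $L$ are unbounded. In the matching example with arbitrary edge weights and sample size $k$, we have $Z(\rho)=(1+\rho^2)^{3k/2}Z$, so $\kappa=O(\sqrt k)$.

**Theorem 11.** *Consider an NDPP with any number of quotas, of encoding length $s$, and an integer upper bound $\kappa$ on its condition number. One can sample within $\varepsilon$ of the target distribution in time $(s\kappa/\varepsilon)^{O(\log s)}$. In the same time one can estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

*Proof.* If $\kappa>2^s$, enumerate all sets. Otherwise take the model of Proposition 1 and replace each entry $c$ by $c(1+\xi/\kappa)$, with a new variable $\xi$ for each entry. The remaining constant edges form a matching, so the model is $\kappa$-dominated.

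Its squared norm is $Z(1/\kappa)\prod_jk_j!$. The monomials without new variables are exactly those of Proposition 1, so they carry at least half of the mass. Apply Theorem 9 and reject all other monomials. To estimate $Z$, multiply the estimated squared norm by the estimated acceptance probability and divide by $\prod_jk_j!$. $\square$

Ill-conditioned inputs are rare in every relative neighborhood of every input.

**Theorem 12.** *Fix any input with $q$ entries, and let $\delta,\gamma\in(0,1/2]$. Multiply each entry by an independent number chosen uniformly from $\lceil2q/\gamma\rceil$ equally spaced points spanning $[1-\delta,1+\delta]$. With probability at least $1-\gamma$, the new input has positive normalizing constant and*

$$\kappa\le8q^{3/2}/(\delta\gamma).$$

*In that event, Theorem 11 runs in time $(s/(\delta\gamma\varepsilon))^{O(\log s)}$, where $s$ is the length of the new input.*

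*Proof.* Let $y_e$ be the factor applied to entry $e$, and let $\rho=\delta\gamma/(8q^{3/2})$. In the model of Proposition 1, introduce the factors $1+\rho\xi_e$ one entry at a time. Let $Z_e$ be the squared norm after step $e$.

Before step $e$, the Pfaffian has the form $R_0+y_eR_1$, where $R_0$ and $R_1$ do not depend on $y_e$. Therefore

$$Z_e=Z_{e-1}+\rho^2y_e^2\|R_1\|^2,\qquad Z_{e-1}\ge(y_e-y^*)^2\|R_1\|^2,$$

where $y^*$ minimizes $\|R_0+yR_1\|$. The event $|y_e-y^*|<\delta\gamma/(2q)$ has probability at most $\gamma/q$. If it occurs for no $e$, then $Z_e\le(1+\frac1{4q})Z_{e-1}$ for all $e$, and so $Z(\rho)\le2Z$.

Finally, $Z(\rho)>0$, because the last polynomial specializes to the nonzero Pfaffian of the original input. Hence $Z>0$. $\square$

The perturbation preserves zero entries and the dimensions $d_1,d_2$. Thus every input admits a quasi-polynomial sampler with inverse-polynomial entrywise backward error.

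## 5 Extension from Quotas to Other Constraints

The constraint may itself be determinantal.

**Proposition 13.** *Theorems 11 and 12 also hold for the weights $\det(L_S)\det(L'_S)$ on all subsets $S$, where $L,L'$ are NDPP kernels and the entries of both are counted.*

Appendix A.1 gives the model for this case. The two proofs are then unchanged.

For capacity constraints, neither the tree nor the condition number is needed.

**Theorem 14.** *Restrict an arbitrary NDPP to the sets with at most one item in each category. One can sample within $\varepsilon$ in time $\mathrm{poly}(s,\|L\|,1/\varepsilon)$. In the same time one can estimate the normalizing constant within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

The proof is in Appendix A.6. The symmetric part of $L$ may be singular or zero.

## 6 Conclusion

A norm inequality for multiaffine polynomials can replace alternating cycles in the analysis of Markov chains. It gives a quasi-polynomial sampler for NDPPs with any number of quotas, outside a small set of ill-conditioned inputs. It also gives a polynomial sampler under capacity constraints, for kernels of polynomially bounded norm. It remains open whether the dependence on $\kappa$ can be removed, and whether exact quotas can be handled in polynomial time.

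## A Proofs

### A.1 Proof of Proposition 1

**The kernel.** Take one vertex for each item, a set $F$ indexing the columns of $V$, and two sets $Q_1,Q_2$ indexing the columns of $B$. We may assume $F\ne\emptyset$ by adding a zero column to $V$. In this order, put

$$C=\begin{pmatrix}0&V&B&0\\-V^\top&0&0&0\\-B^\top&0&0&I\\0&0&-I&K\end{pmatrix}.$$

The block on $Q_1\cup Q_2$ has determinant $1$. Its Schur complement is

$$C'=\begin{pmatrix}BKB^\top&V\\-V^\top&0\end{pmatrix}.$$

Adding the identity on $F$ and expanding the determinant gives

$$\det(L_S)=\sum_{T\subseteq F}\det(C'_{S\cup T})=\sum_{T\subseteq F}\det(C_{S\cup T\cup Q_1\cup Q_2}).\tag{6}$$

Every further edge carries one variable, with coefficient $1$, and no constant.

**The quotas.** For each item $i$, add a vertex $i'$ and the edge $ii'$. For category $j$, add $k_j$ *slots*, each joined to all $i'$ of that category. Let $S(x)$ be the set of items whose edge $ii'$ is absent from $x$. In a monomial with nonzero coefficient, every $i'$ and every slot is covered. So $S(x)$ is feasible, and each feasible set has $\prod_jk_j!$ slot assignments.

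**The sum over $T$.** We make the vertices $f_1,\dots,f_r$ of $F$ *free* by attaching a chain of triangles (Fisher, 1966). Add triangles $f_ja_jb_j$ and links $b_ja_{j+1}$. If the total number of vertices is odd, add a pendant vertex at $b_r$.

The links are bridges, so parity determines which of them a perfect matching uses. After any subset of $F$ is deleted, the chain therefore has exactly one perfect matching if its order is even. After arbitrary vertices are deleted, it has at most one. Whenever a term of (6) is nonzero, the remaining chain has even order. This proves the proposition.

**Variants.** For Proposition 13, omit the slots and let the vertices $i'$ be the items of a second kernel block. Make the sets $F$ of both blocks free, using one chain. For Theorem 14, use one slot per category, and make the slots free together with $F$. In both cases the same argument shows that each admissible $S$ receives exactly its target weight. $\square$

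### A.2 Proof of Lemma 4

Let $\varphi=f\circ P$. Call an operator $O=\xi^\alpha\partial^\beta$ *admissible* if $|\alpha|,|\beta|\le2$ and $OP$ is multiaffine. A nonzero coefficient $(OP)[x]$ equals $P[x_O]$, where $x_O=(x\setminus\alpha)\cup\beta$. The map $x\mapsto x_O$ is injective on such $x$.

Define $c(x)=f(x_O)$ for an admissible $O$ that maximizes $|(OP)[x]|$. For a given $x$, any two sets $x_O$ differ in at most eight variables. Hence every admissible $O$ satisfies

$$\|O\varphi-c\circ(OP)\|\le\|P\|\sqrt{\mathcal E(f)} .\tag{7}$$

Let $\varphi_{yz}$ be the local representation of $[yz]$ with $P$ replaced by $\varphi$, and set $\varphi_{yy}=0$. For $e\in I$, and for a variable $i$ at $y$, define the *error polynomials*

$$\varphi-c\circ P,\qquad\partial_e\varphi-c\circ\partial_eP,\qquad\varphi_{yz}-c\circ[yz],\qquad\xi_i\varphi_{yz}-c\circ(\xi_i[yz]).$$

They are multiaffine. By (7), each has norm at most $\lambda\|P\|\sqrt{\mathcal E(f)}$.

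Reveal the variables outside $I$, and then those of $I$ one at a time. Let $e\in I$ sit on the edge $ab$, and let $\sigma$ be an assignment of the variables revealed before $e$. For a polynomial $h$, write $h_\sigma$ for its coefficient at $\sigma$. Then $\sum_\sigma\|h_\sigma\|^2=\|h\|^2$.

Work in the conditioned model, omitting the subscript $\sigma$. Let primes denote evaluation at a second copy $\xi'$ of the unrevealed variables. We have $P'G-PG'=G(A'-A)G'$. The $(b,a)$ entry, multiplied by $b_e$, reads

$$(\partial_eP)P'-P(\partial_eP)'-b_e\sum_ib_i(\xi_i'-\xi_i)\big([u_ib][av_i]'-[v_ib][au_i]'\big)=0 .\tag{8}$$

We transform the left side in two ways.

- Apply $c\circ$ in the unprimed variables, and then set $\xi'=\xi$. The result is zero.
- Replace the unprimed $P$, $\partial_eP$ and $[yz]$ by $\varphi$, $\partial_e\varphi$ and $\varphi_{yz}$, and then set $\xi'=\xi$. The sum over $i$ vanishes, leaving the polynomial $W_{e,\sigma}$ of Lemma 3.

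Subtracting expresses $W_{e,\sigma}$ as a sum of at most $2+4m$ products, with coefficients of absolute value at most $\lambda^2$. In each product, one factor is the $\sigma$-coefficient of an error polynomial. The other is the $\sigma$-coefficient of $P$, $\partial_eP$, $[az]$ or $\xi_i[az]$, with $i$ at $z$. These four polynomials are multiaffine and have norm at most $\lambda\|P\|$. Cauchy–Schwarz over $\sigma$ gives

$$\sum_\sigma\|W_{e,\sigma}\|_*\le6m\lambda^4\|P\|^2\sqrt{\mathcal E(f)} .$$

A standard deviation of a conditional mean of $f$ is at most $\|f\|_\infty$. By Lemma 3, the martingale increment at $e$ therefore has mean square at most

$$\sum_\sigma\frac{\|P_\sigma\|^2}{\|P\|^2}\,\|f\|_\infty\,\frac{\|W_{e,\sigma}\|_*}{\|P_\sigma\|^2}\le6m\lambda^4\|f\|_\infty\sqrt{\mathcal E(f)} .$$

Summing over $e\in I$ proves the lemma. $\square$

### A.3 Proof of Theorem 6

For a subtree $\mathcal S$, write $\operatorname{Var}_{\mathcal S}$ for $\operatorname{Var}_I$, where $I$ is the set of variables assigned to its bags. In this proof, $\mathrm{poly}$ is a fixed polynomial in $N,m,1/\eta$.

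**Step 1: two subtrees sharing one bag.** Suppose $\mathcal S=\mathcal S_1\cup\mathcal S_2$, and the two subtrees share exactly one bag $\mathfrak b$. We show that

$$\operatorname{Var}_{\mathcal S}(f)\le\mathrm{poly}\cdot\big(\operatorname{Var}_{\mathcal S_1}(f)+\operatorname{Var}_{\mathcal S_2}(f)\big).\tag{9}$$

Condition on all variables outside $\mathcal S$. For $j=1,2$, let $I_j$ be the variables assigned to $\mathcal S_j\setminus\{\mathfrak b\}$, and put $f_j=\mathbb E[f\mid x_{I_j}]$. It suffices to prove

$$\operatorname{Var}\mathbb E[f_2\mid x_{I_1}]\le\mathrm{poly}\cdot\mathbb E(f_1-f_2)^2 .\tag{10}$$

Indeed, $\mathbb E(f_2-\mathbb E[f_2\mid x_{I_1}])^2\le\mathbb E(f_2-f_1)^2$, so (10) bounds $\operatorname{Var}f_2$. Moreover, $\mathbb E(f-f_1)^2=\operatorname{Var}_{\mathcal S_2}(f)$ and $\mathbb E(f-f_2)^2=\operatorname{Var}_{\mathcal S_1}(f)$. The triangle inequality then gives (9).

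Reveal $I_1$ one variable at a time. Condition on an initial segment, and let $e$ be the next variable. We may assume that neither endpoint of $e$ has been deleted. Everything below takes place in this conditioned model.

Let $X$ be the union of the bags in those branches at $\mathfrak b$ of the whole tree that meet $\mathcal S_1$. Let $\Pi$ be the coordinate projection onto $X$, and let $\bar\Pi=I-\Pi$. Variables of $I_1$ have both endpoints in $X$, and variables of $I_2$ have neither. The matrix $M=A\Pi-\Pi A$ is supported on $\mathfrak b\times\mathfrak b$.

Take a second copy $\xi'$ of the variables in $I_1\cup I_2$, and let both copies share the variables of $\mathfrak b$. Write $A-A'=\Delta_1+\Delta_2$, where $\Delta_j$ involves the variables of $I_j$. Note that $M'=M$. Define

$$T=\operatorname{tr}(G\Delta_1G'\Delta_2).$$

This polynomial has three properties.

**(a)** If $\xi'=\xi$ on $I_2$, then $T=0$.

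**(b)** Write $P=p+\xi_eq$. If $\xi'=\xi$ on $I_1\setminus\{e\}$, then $T=2(\xi_e-\xi_e')(pq'-qp')$.

To see this, put $t=\xi_e-\xi'_e$. We have $G'\Delta_2G=PG'-P'G-G'\Delta_1G$. By (1), $\operatorname{tr}(\Delta_1G)=2tq$ and $\operatorname{tr}(\Delta_1G'\Delta_1G)=2t^2qq'$. So $T=2t(Pq'-P'q-tqq')$, which simplifies to the claim.

**(c)** With $R=MG$, we have

$$T=\operatorname{tr}(RR')+P'\operatorname{tr}(\Pi R)-P\operatorname{tr}(\bar\Pi R').$$

To see this, use $\Delta_1=(A-A')\Pi$ and $\Delta_2=(A-A')\bar\Pi$ to get

$$G\Delta_1G'=P\,\Pi G'-P'G\Pi-GMG',\qquad G'\Delta_2G=PG'\bar\Pi-P'\bar\Pi G-G'MG .$$

Since $\Pi\Delta_2=\Delta_2\Pi=0$, the first equation gives $T=-\operatorname{tr}(MG'\Delta_2G)$. Substitute the second, and use $M\bar\Pi=\Pi M$.

Only the entries $R_{yw}$ with $y,w\in\mathfrak b$ occur in (c). They equal $\sum_{z\in\mathfrak b}M_{yz}[wz]$. Each $[wz]$ is $\pm\eta^{-1}$ times the derivative of $P$ in a variable assigned to $\mathfrak b$, and no such variable has been revealed. Therefore

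$$T=\sum_j(D_jP)(\xi)\,(\tilde D_jP)(\xi'),$$

with at most $N^2+2$ terms. The operators $D_j,\tilde D_j$ involve only variables of $\mathfrak b$. They send any $h\circ P$ to a polynomial of norm at most $\mathrm{poly}\cdot\|h\circ P\|$. That polynomial is multiaffine, because $[wz]$ contains no variable of $M_{yz}$.

For a function $h$ of the variables in $I_1\cup I_2$, apply $h\circ$ to the unprimed variables of $T$. Then differentiate in $\xi_e$ and set $\xi'=\xi$. The result is

$$\Theta(h)=\sum_j\partial_eD_j(h\circ P)\cdot\tilde D_jP .$$

The action of $f_1$ commutes with identifying the two copies of $I_2$, so (a) gives $\Theta(f_1)=0$. The action of $f_2$ commutes with identifying the two copies of $I_1\setminus\{e\}$. So (b) gives $\Theta(f_2)=-2W_e$, where $W_e$ is formed from $f_2$. Hence

$$\|W_e\|_*=\tfrac12\|\Theta(f_1-f_2)\|_*\le\mathrm{poly}\cdot\|(f_1-f_2)\circ P\|\,\|P\| .$$

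Lemma 3 now gives $\operatorname{Var}\mathbb E[f_2\mid x_e]\le\mathrm{poly}\cdot\mathbb E(f_1-f_2)^2$. Averaging over the initial segment and summing over $e$ proves (10).

**Step 2: two adjacent bags.** Pairs within one bag are $1/\eta$-local. Let $\mathfrak b,\mathfrak b'$ be adjacent, with $y\in\mathfrak b\setminus\mathfrak b'$ and $z\in\mathfrak b'\setminus\mathfrak b$. Choose $u\in\mathfrak b\cap\mathfrak b'$. Then

$$[yz]=\sum_{v\in\mathfrak b\cup\mathfrak b'}A_{uv}[uvyz].$$

The four vertices split into two pairs, each within a bag: $vy$ and $uz$ if $v\in\mathfrak b$, and $uy$ and $vz$ otherwise. So each nonzero $[uvyz]$ is $\pm\eta^{-2}$ times a second derivative of $P$, and $yz$ is $\mathrm{poly}$-local. By Lemma 4,

$$\operatorname{Var}_{\{\mathfrak b,\mathfrak b'\}}(f)\le\mathrm{poly}\cdot\|f\|_\infty\sqrt{\mathcal E(f)} .$$

The same bound covers a tree with a single bag.

**Step 3: recursion.** A tree with at least two edges splits at some node into two subtrees, each with at most two thirds of the edges. Our tree has at most $N$ edges, because distinct edges have disjoint nonempty bag intersections. Apply (9) recursively to depth $O(\log N)$, and then apply Step 2. $\square$

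### A.4 Proof of Theorem 8

In this proof, $\mathrm{poly}$ is a fixed polynomial in $N,m,\kappa$. We divide all minors by the original value of $\|P\|$.

**Step 1: one edge.** In any $\kappa$-dominated model, for every pair $uv$ and even list $U$,

$$\|A_{uv}\|\,\|[uvU]\|\le\mathrm{poly}\cdot\|[U]\| .\tag{11}$$

The two factors on the left have disjoint variables, so the left side equals $\|A_{uv}[uvU]\|$. By (1), $|b_i|\,\|[u_iv_iU]\|\le\|[U]\|$. Hence (11) holds with the factor $\kappa+m$ for edges outside the forest.

Now let $uv$ be a forest edge with $u,v\notin U$. Delete this edge and the vertices of $U$ from the forest, and consider the component of $u$. Sum the identities $[U]=\sum_zA_{wz}[wzU]$ over the vertices $w$ of this component, with signs given by a proper 2-coloring. The terms of its internal forest edges cancel. The only forest term left is $A_{uv}[uvU]$, which proves (11).

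**Step 2: many pairs.** Let $\beta(y,z)$ be the highest level of a cluster containing both $y$ and $z$. We show that, for some $\lambda=\mathrm{poly}\ge1$,

$$\|[y_1z_1\cdots y_rz_r]\|\le2\prod_j\lambda\,4^{-\beta(y_j,z_j)} .\tag{12}$$

Add a new variable with coefficient $4^{\beta(y,z)}/\lambda$ on each pair $yz$, one pair at a time. Heights and $\beta$ keep their original values. We maintain the invariant that every minor of the current model has norm at most $2$. Initially all these norms are at most $1$, by (5) and balance.

Adding variables preserves domination, and it does not decrease the norm of any minor or entry. With fresh variables $\tau_w$, put $\Gamma_u=\sum_w\tau_w[uw]$. Then

$$1/(20N)\le\|\Gamma_u\|\le2\sqrt N .$$

Suppose $uz$ has height at least $\ell\ge1$. By (11), every minor whose list contains both $u$ and $z$ has norm at most $\mathrm{poly}\cdot4^{-\ell}$. Apply (3) to the lists $(y,z,u,U)$ and $(w)$, multiply by $\tau_w$, and sum over $w$:

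$$[yzU]\,\Gamma_u=[yuU]\,\Gamma_z-[zuU]\,\Gamma_y+\sum_{v\in U}\pm[yzu\,(U\setminus v)]\,\Gamma_v-P\sum_w\tau_w[wyzuU].$$

Every term on the right, except the first, has a factor whose lists contain both $u$ and $z$. Apply Theorem 2 and divide by $\|\Gamma_u\|\|\Gamma_z\|$:

$$\frac{\|[yzU]\|}{\|\Gamma_z\|}\le\frac{\|[yuU]\|}{\|\Gamma_u\|}+\mathrm{poly}\cdot4^{-\ell}.$$

The first term on the right has coefficient exactly $1$, so the errors add along a path. Start from $[yyU]=0$ and follow a path inside the cluster of $y$ and $z$. This gives

$$\|[yzU]\|\le\lambda_0\,4^{-\beta(y,z)},$$

where $\lambda_0=\mathrm{poly}\ge2$ does not depend on $\lambda$. For $\beta(y,z)=0$, this bound is the invariant.

Adding the variable on $yz$ therefore increases each $\|[U]\|^2$ by at most $(\lambda_0/\lambda)^2$. With $\lambda=N\lambda_0$ the total increase is at most $1$, so the invariant persists. In the final Pfaffian, the coefficient of the new variables on $y_1z_1,\dots,y_rz_r$ is the original minor times $\prod_j4^{\beta(y_j,z_j)}/\lambda$. Its norm is at most $2$, which is (12).

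**Step 3: minors of $\hat A$.** Write $\langle U\rangle$ for the minors of $\hat A$, before auxiliary variables are added. Place both $u_\ell$ and $\bar u_{\ell+1}$ at the level-$\ell$ cluster of $u$. For an even list $U$, let $\operatorname{cost}(U)$ be the least total tree distance of a pairing of $U$. Let $c(U)$ be the number of connectors in $U$. We claim

$$\|\langle U\rangle\|\le2\,\lambda^{|U|/2}\,(NH)^{c(U)}\,2^{\operatorname{cost}(U)}\,\|\langle\emptyset\rangle\| .\tag{13}$$

First let $c(U)=0$. Every term contributing to $\langle U\rangle$ contains all the two-forms $e_{\bar u_\ell}\wedge(\frac12e_{u_\ell}-e_{u_{\ell-1}})$. In their presence we may replace $e_{u_\ell}$ by $2^\ell e_{u_0}$. Hence $\langle U\rangle$ is a fixed nonzero constant, times $\prod_{u_\ell\in U}2^\ell$, times the corresponding minor of $A$. In particular, $\hat A$ and $A$ define the same distribution.

For copies $u_\ell,v_{\ell'}$ of distinct vertices, the tree distance is at least $\ell+\ell'-2\beta(u,v)$. So (12) gives (13). If $U$ contains two copies of one vertex, the minor vanishes.

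Now induct on $c(U)$, writing $U=(\bar u_\ell,U')$. Apply (2) successively at $u_{\ell-1},\dots,u_0$:

$$\langle\bar u_\ell U'\rangle=-\sum_{j<\ell}2^{-(\ell-1-j)}\Big(\sum_v\hat A(u_j,v_j)\,\langle v_jU'\rangle+\langle\iota_{u_j}U'\rangle\Big).$$

There are at most $NH$ terms, each with fewer connectors. Each $\hat A(u_j,v_j)$ has norm at most $1$ and shares no variable with the minor it multiplies. Each list in the $j$-th group has cost at most $\operatorname{cost}(U)+\ell-1-j$. This follows from the triangle inequality, since deleting two points at the same position does not increase the cost. This proves (13).

**Step 4: auxiliary variables.** Two vertices of one bag are placed at distance at most $1$. By (1) and (13), the monomials containing exactly a given set of $r$ auxiliary variables have total mass at most

$$4\,\big(4\eta^2\lambda^2N^4H^4\big)^r\,\|\langle\emptyset\rangle\|^2 .$$

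There are $\mathrm{poly}(N,H)$ auxiliary variables. For $\eta=\varepsilon/\mathrm{poly}(N,m,H,\kappa)$, the sum over all nonempty sets is therefore at most $\varepsilon\|\langle\emptyset\rangle\|^2$. The remaining monomials are those of $\hat A$, whose distribution is $\pi$. $\square$

### A.5 Proof of Theorem 9

We may assume $N\ge4$ and $\kappa/\varepsilon\le2^s$, since otherwise enumeration is fast enough. Every $A^{(t)}$ is $\kappa$-dominated. Let $\pi_j$ and $Z_j$ be the distribution and the squared norm at stage $j$, before rescaling.

**The two ends.** All minors of $A$ have norm at most $2^{\mathrm{poly}(s)}$, and $\|P\|\ge2^{-\mathrm{poly}(s)}$. For a suitable $t_0=2^{\mathrm{poly}(s)}$, the following hold up to errors far below $\varepsilon$:

- $\pi_0$ is uniform on perfect matchings of $\zeta$-edges;
- $Z_0=t_0^N(N-1)!!$;
- all $g(u,v)$ equal $1/(t_0\sqrt{N-1})$.

For a suitable $t_r\le2^{-\mathrm{poly}(s)}$, the $\zeta$-variables appear with probability far below $\varepsilon$. The number of stages is $r=\mathrm{poly}(s)$.

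**Consecutive stages.** From one stage to the next, each squared coefficient of each minor changes by a factor in $[1/2,1]$. Hence $\pi_j\le2\pi_{j+1}$, and each $g(u,v)$ changes by a factor of at most $\sqrt2$.

**Maintaining balance.** We store scalings under which all row maxima of $Ng$ at stage $j$ lie in $[0.25,0.35]$. At stage $0$, a uniform scaling does this. Under the scaling of stage $j$, the row maxima at stage $j+1$ lie in $[0.17,0.5]$. That stage is therefore balanced, and REFRESH lets us sample $\pi_{j+1}$.

To estimate $g$, add a *probe* variable with coefficient $\theta=1/(100N^2)$ on every pair. By (5), each squared minor norm increases by at most $10^{-4}N^{-2}\|P\|^2$. The probed model is thus balanced, and $\pi_{j+1}$ is a warm start for it. In this model,

$$\frac{\Pr[\text{the only probe present is }uv]}{\Pr[\text{no probe is present}]}=\theta^2g(u,v)^2 .$$

Polynomially many samples estimate every $Ng(u,v)$ within $10^{-3}$.

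Scale all vertices equally, so that the estimates are multiplied by $4/9$. Then, for each vertex in turn, enlarge its row and column of estimates until their maximum is $0.3$. In this pass no estimate decreases or exceeds $0.3$, and each factor is at most $4$. The true row maxima end in $[0.29,0.31]$.

This leaves room to round the factors to a fixed number of digits. All heights and encoding lengths thus stay polynomial in $s$. We abort if an estimate falls outside its predicted range.

**Errors and time.** Every sample is generated afresh from stage $0$, so its error is at most the sum of the errors of its calls to REFRESH. Run each call with accuracy $1/\mathrm{poly}(s,1/\varepsilon)$. A union bound over all samples and estimates bounds the total error by $\varepsilon$. There are polynomially many calls, each taking time $(s\kappa/\varepsilon)^{O(\log s)}$.

Finally, $Z_{j+1}/Z_j$ is the mean under $\pi_j$ of $(t_{j+1}/t_j)^{2a}\in[1/2,1]$, where $a$ counts the $\zeta$-variables present. Estimating these $r$ means and multiplying gives $\|P\|^2$. $\square$

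### A.6 Proof of Theorem 14

Use the model for capacity constraints from Appendix A.1, with coefficient $t\in(0,1]$ on the edges between the vertices $i'$ and the slots. A set $S$ that respects the capacities then has weight $t^{2|S|}\det(L_S)$. Let $\Omega$ be the set of endpoints of variables. We first show that

$$\|[uv]\|\le\mathrm{poly}(s,\|L\|)\,\|P\|\qquad\text{for all }u,v\in\Omega\text{ and all }t.\tag{14}$$

Each item row of $C'$ has squared norm at most $\|L\|^2+\|L\|$. Expand the Pfaffians in (6) along row $i\notin S$ and apply Cauchy–Schwarz:

$$\det(L_{S\cup\{i\}})\le(\|L\|^2+\|L\|)\Big(d_1\det(L_S)+\sum_{j\in S}\det(L_{S\setminus\{j\}})\Big).\tag{15}$$

Consider a monomial of $[uv]$. Let $S'$ be the set of item vertices that are neither deleted nor covered. Let $E\subseteq S'$ consist of the items $i$ with $i'\in\{u,v\}$. Then $|E|\le2$, and $S'\setminus E$ respects the capacities.

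The set $S'$ and the uncovered set $T\subseteq F$ determine the monomial. By (6), the monomials with a given $S'$ have total mass at most $t^{2|S'\setminus E|}\det(L_{S'})$.

Apply (15) at most twice to remove $E$. This bounds $\det(L_{S'})$ by a polynomial factor times $\sum\det(L_{S''})$, where $S''\subseteq S'\setminus E$ and $|S'\setminus S''|\le4$. Each $S''$ respects the capacities and arises from at most $(n+1)^4$ sets $S'$. Since $t\le1$, summing over $S'$ gives (14).

Now add an auxiliary variable with coefficient $\eta$ on every pair in $\Omega$. By (5) and (14), some $\eta=\varepsilon/\mathrm{poly}(s,\|L\|)$ makes the total probability of auxiliary variables at most $\varepsilon$. All pairs in $\Omega$ are now $1/\eta$-local. Lemma 4, applied to all variables, gives (4) with $\Lambda=\mathrm{poly}(s,\|L\|,1/\varepsilon)$. So Algorithm 1 mixes from a warm start in polynomial time.

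For $t=2^{-\mathrm{poly}(s,\log(1/\varepsilon))}$, nearly all the mass lies on the unique monomial with $S=\emptyset$. Increase $t$ to $1$ by factors of at most $1+1/(4n)$. Each step changes every weight by a factor in $[1,2]$, so each stage is a warm start for the next. Sampling and estimation of the normalizing constant then follow as at the end of Appendix A.5. $\square$
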